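# Safe periods and safe tolerances for opacity in discrete multi-energy timed automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meter that periodically reports the energy levels of a timed system may reveal a secret. We ask whether some slower meter, or some less accurate one, would reveal nothing. We work with discrete guarded multi-energy timed automata, where time is dense and energies change only on edges. The two questions have different decidability frontiers. The existence of a safe reading period is decidable for any number of non-decreasing energies, but undecidable for one energy that can decrease and be tested for zero. The existence of a safe error bound is decidable for one energy, even with decrements and guards, but undecidable for two non-decreasing energies. Along the way we settle two cases of discrete-energy opacity left open by André and Bakiri.

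**Keywords:** opacity, timed automata, energy, sampling, one-counter automata

## 1 Introduction

Timed automata [AD94] describe when a system acts. Extended with energy variables, they also describe what it consumes and stores. Both kinds of information can leak. André and Bakiri [AB25] introduced *guarded multi-energy timed automata* (guarded METAs) to study such leaks. One of their attackers reads the exact energy levels once per time unit. A system is *DE-opaque* if these readings never prove that a private location was visited.

When a system is not DE-opaque, it may be easier to change the meter than the system. One can read it less often, or make it less accurate. Neither change is guaranteed to help, because runs can be arbitrarily long and small differences can add up. We therefore ask: *is some reading period safe, and is some error bound safe?*

**Opacity.** Opacity of timed automata is undecidable when the attacker sees timestamped actions [Cas09]. Decidability returns for attackers who see only the execution time [ALLMS23], or only the integral parts of timestamps (see [ADL26]). For discrete METAs, [AB25] decides DE-opacity with one non-decreasing energy, and its existential variant with several. It leaves open the weak and full variants for several non-decreasing energies, and the case of one energy that can decrease. The meter is fixed throughout that work.

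Our notion of error is that of approximate opacity [YZL21], and our distance is essentially the maximum-lead distance of [HMP05].

Two lines of automata theory are close to our problems. First, Bollig [Bol16] decides exact inclusion between one-counter automata whose counter is observed. Second, the existence of a bound is undecidable for universality of one-counter nets [ABHT20], as is the synthesis of rational resynchronisers [BKMPP19]. In these last two problems, the input letters are known exactly. Our attacker sees no letters.

**Contributions.** All results concern discrete models, and hold for both weak and full opacity.

1. For non-decreasing energies, the set of safe periods is effectively ultimately periodic, and we characterise the sets that occur (Theorem 1). Taking period 1 settles the first open case above.
2. For one guarded energy, opacity is decidable for every given period and error bound (Proposition 1). This settles the second open case; without error, it follows directly from [Bol16]. Nevertheless, the existence of a safe period is undecidable (Theorem 2).
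3. The existence of a safe error bound is undecidable for two non-decreasing energies. It is also undecidable for three that are updated only once per time unit (Theorem 3).
4. Our main result is that the existence of a safe error bound is decidable for one guarded energy (Theorem 4). In other words, one can decide whether the reading sequences of two one-counter systems are at finite Hausdorff distance. This goes beyond the exact comparison of [Bol16].

To our knowledge, neither existence problem has been studied before.

**Outline.** Section 2 recalls the model, and Section 3 defines the problems. Section 4 gives shared constructions. Section 5 treats periods and Section 6 treats error bounds. Section 7 concludes. The appendix proves the two lemmas behind Theorem 4.

## 2 Preliminaries

### 2.1 Discrete guarded METAs

**Definition 1** ([AB25]). A *discrete guarded META* is a timed automaton with private locations, final locations, and energy variables $\eta_1,\dots,\eta_d$.

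- The energies start at 0, stay constant during delays, and must remain non-negative.
- Each edge adds a vector of $\mathbb Z^d$ to the energies.
- Guards and invariants are conjunctions of comparisons of a clock or an energy with an integer.
- Final locations have no outgoing edges.

The automaton is *positive* if all its vectors lie in $\mathbb N^d$. It is a *guarded ETA* if $d=1$. The word "guarded" is dropped when no guard or invariant mentions an energy.

We consider only runs that end in a final location. A run is *private* if it visits a private location, and *public* otherwise. We write $E_\rho(t)$ for the energy vector after all edges of the run $\rho$ with timestamp at most $t$.

### 2.2 Known results

We use the following facts.

- Presburger arithmetic is decidable, and its definable subsets of $\mathbb N$ are effectively ultimately periodic.
- The Parikh image (the set of letter-count vectors) of a context-free language is effectively Presburger-definable [Par66].
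- For every context-free language $K$, there are words $u_1,\dots,u_n$ such that $K\cap u_1^*\cdots u_n^*$ has the same Parikh image as $K$ [GMM12, Theorem 1].
- Inclusion of visibly pushdown languages is decidable [AM04].
- Halting, and boundedness of the counters, are undecidable for deterministic two-counter machines started at zero [Min67].

## 3 Defining safe periods and safe tolerances

For an integer $p\ge1$, the *$p$-observation* of a run $\rho$ is

$$\mathit{obs}_p(\rho)=E_\rho(p),\ E_\rho(2p),\ \dots,\ E_\rho(kp),\qquad k=\lceil \mathit{dur}(\rho)/p\rceil .$$

The distance between two observations of equal length is the largest difference between corresponding coordinates of corresponding readings. Observations of different lengths are at infinite distance.

**Definition 2.** Let $B\in\mathbb N$. An automaton is *weakly $(p,B)$-opaque* if the $p$-observation of every private run is within distance $B$ of that of some public run. It is *fully $(p,B)$-opaque* if this also holds with private and public exchanged.

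Thus $(1,0)$-opacity is the DE-opacity of [AB25]. We call $p$ a *safe period* if the automaton is $(p,0)$-opaque. We call $B$ a *safe tolerance* if it is $(1,B)$-opaque.

Opacity for $(p,B)$ implies opacity for $(kp,B)$. Indeed, $\mathit{obs}_{kp}$ selects entries of $\mathit{obs}_p$ at positions that depend only on its length. For the same reason, allowing rational periods would not change whether a safe period exists.

### 3.1 Problems

For $\delta\in\{\text{weak},\text{full}\}$ we consider two problems.

> **$\delta$-safe-period problem**
> INPUT: A discrete guarded META $\mathcal A$.
> PROBLEM: Is $\mathcal A$ $\delta$-$(p,0)$-opaque for some $p\geq 1$?

> **$\delta$-safe-tolerance problem**
> INPUT: A discrete guarded META $\mathcal A$.
> PROBLEM: Is $\mathcal A$ $\delta$-$(1,B)$-opaque for some $B\in\mathbb N$?

**Example 1.** Neither property implies the other.

Suppose runs last any integer time $n\ge2$ and consume one unit: at time 1 if private, and at time $n$ if public. Tolerance 1 is safe. No period is safe, as the runs with $n>p$ show.

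Suppose instead that runs last two time units and consume an arbitrary amount: at time 1 if private, and at time 2 if public. Period 2 is safe, but no tolerance is.

## 4 Generic ingredients and proofs

A *counter system* is a finite graph with an initial state and final states. Its edges are either guarded counter updates or *ticks*, and final states are entered only by ticks. A *computation* is a path executed from a configuration, with the counters remaining non-negative. It is *accepting* if it leads from the initial state with zero counters to a final state. Its *readings* are the counter values at its ticks.

**Lemma 1.** Given $\mathcal A$ and $p$, one can build counter systems $\mathcal P$ and $\mathcal U$ with the following property. The reading sequences of their accepting computations are the $p$-observations of, respectively, the private and the public runs of $\mathcal A$ of positive duration. The construction preserves positivity and the number of counters.

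*Proof.* We follow [AB25]. Record in the location whether a private location has been visited. Add a clock $z$ with invariant $z\le p$, and a tick that resets $z$ when $z=p$. After the first tick, allow the original edges only when $z>0$, so that each tick follows all edges with the same timestamp. Once a final location is reached at a positive time, wait for the next tick and stop.

Energies are constant during delays, so their invariants can be checked on entering a location. Finally, take the region automaton [AD94], keeping energy guards and updates on its edges. This is exact because no comparison involves both a clock and an energy. ∎

Runs of duration zero have the empty observation, whatever $p$ is. Whether such a private or public run exists is a reachability question, which is decidable for positive systems and for one counter. We test this separately and ignore these runs from now on. We also prove decidability only for weak opacity, since full opacity follows by exchanging $\mathcal P$ and $\mathcal U$.

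With one counter, we call its value the *height*. For states $q,q'$, the language

$$K_{qq'}=\{a^x\,\pi\, b^y : \text{the edge sequence }\pi\text{ leads from }(q,x)\text{ to }(q',y)\}$$

is effectively context-free. Hence reachability between configurations, together with the number of uses of each edge, is Presburger-definable.

A one-counter system is *tidy* if, for some threshold $c\geq 1$:

- every edge is an increment by 1, a decrement by 1, or a tick;
- every guard is either "$=h$" with $h<c$, or "$\ge c$";
- no path contains an increment next to a decrement.

In a tidy system, the height is monotone between ticks. The next lemma is Bollig's normal form [Bol16, Section 3].

**Lemma 2.** Every one-counter system can be effectively made tidy without changing its accepted reading sequences.

*Proof.* Split updates into unit steps. Let $\Lambda(h)$ be the set of pairs $(q,q')$ such that $(q,h)$ reaches $(q',h)$ without ticks. By Presburger definability, $\Lambda$ is periodic from some computable $c$ on. Choose $c$ above all guard constants.

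Consider a passage between two ticks, from height $x$ to height $y\ge x$. Cut it at its first visits to $x+1,\dots,y$. Each portion is a pair of $\Lambda(h)$ followed by one increment or tick. Descending passages are symmetric.

Turn each such portion into a single edge. Its existence depends only on $\min(h,c)$ and on a residue of $h$, which we store in the state. Also store the last operation, to forbid changes of direction between ticks. ∎

Two computations of tidy systems with equally many ticks can be *coupled*. Between ticks, move both together while they go in the same direction, and then one at a time. The difference of their heights then varies monotonically between ticks.

**Proposition 1.** Given $p$ and $B$, weak and full $(p,B)$-opacity are decidable for discrete guarded ETAs.

*Proof.* Make $\mathcal P$ and $\mathcal U$ tidy, with a common threshold $c$. The words of operations of the accepting computations of $\mathcal P$ form a visibly pushdown language.

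A second visibly pushdown automaton reads such a word and simulates $\mathcal U$ by moves that do not touch the stack. It stores the difference of the two heights in $[-B-1,B+1]$, and requires it to lie in $[-B,B]$ at ticks. With its stack, it maintains the private height truncated at $c+B+2$. These two values determine the guards of $\mathcal U$.

By coupling, the second automaton accepts a private word exactly when its readings are within $B$ of public ones. It remains to test inclusion. ∎

## 5 Safe periods

### 5.1 Discrete positive guarded METAs

**Theorem 1.** Let $\delta\in\{\text{weak},\text{full}\}$.

1. Given a discrete positive guarded META and $B\in\mathbb N$, the set of $p$ for which it is $\delta$-$(p,B)$-opaque is effectively ultimately periodic. In particular, the $\delta$-safe-period problem is decidable for this class.
2. A set of positive integers is the set of safe periods of such an automaton if and only if it is ultimately periodic and closed under multiples.

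*Proof.* (1) We combine the Parikh-by-block construction of [AB25] with the minterm construction for symbolic automata [DV14], keeping $p$ as a variable.

Apply Lemma 1 with period 1. Remove the guards by storing truncated counter values in the states. For each of the two systems, define:

- $R_{qq'}(p,v)$: some path from $q$ to $q'$ has exactly $p$ ticks, ends with a tick, and has total update $v$;
- $F_q(p,v)$: some path from $q$ to a final state has between 1 and $p$ ticks, and has total update $v$.

Both predicates are Presburger-definable in $(p,v)$.

Represent an observation by the differences $v_1,\dots,v_k\in\mathbb N^d$ between its successive readings, starting from 0. The private $p$-observations are then recognised by a finite automaton that reads $v_1,\dots,v_{k-1}$ using the predicates $R$, and reads $v_k$ using $F$.

The sequences within $B$ of a public $p$-observation are recognised in the same way. The states are pairs $(q,e)$, where $e\in[-B,B]^d$ is the current error, initially 0. The predicates are $R_{qq'}(p,v+e'-e)$ and $F_q(p,v+e'-e)$.

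These two automata use a finite list of predicates that does not depend on $p$. Let the *type* of $(p,v)$ be the set of predicates it satisfies, and let $\Theta(p)$ be the set of types realised by some $v$. Opacity for $(p,B)$ is an inclusion between two fixed finite automata, restricted to words over $\Theta(p)$. It therefore depends only on $\Theta(p)$, and can be decided for each possible value of $\Theta(p)$. Each condition "$\theta\in\Theta(p)$" is Presburger-definable in $p$, which proves (1).

(2) Necessity follows from (1) and Section 3. For sufficiency, let $X$ be the complement of the given set. It is ultimately periodic and closed under divisors.

Build a one-clock automaton with two runs of duration $t+1$ for each $t\in X$. The private one consumes a unit at time $t$, and the public one at time $t+1$. If $p\notin X$, then $p$ divides no such $t$, so the two runs have the same $p$-observation. If $p\in X$, the private run for $t=p$ gives the observation $1,1$, whereas every public observation of length two starts with 0. ∎

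### 5.2 Discrete guarded ETAs

Once the energy can decrease, a period can act as a modulus for arithmetic on durations.

**Theorem 2.** The weak and full safe-period problems are undecidable for discrete guarded ETAs, even with one clock and with $\eta=0$ as the only energy guard.

*Proof.* Fix a deterministic two-counter machine. Following Minsky, we represent counters by exponents of primes, and we name the two counters 2 and 3.

*A program that never accepts.* Let $\Pi$ be a finite graph whose edges carry instructions $\mathsf{inc}\,\ell$, $\mathsf{dec}\,\ell$ or $\mathsf{zero}\,\ell$, with $\ell\in\{2,3,5\}$. It repeats a round that increments counter 5 twice and simulates one step of the machine. Between rounds it may leave the loop. It then decrements counter 5 an odd number of times, tests it for zero, and enters an accepting state with no outgoing edge. By parity, no execution of $\Pi$ accepts.

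A pair $(R,F)$ of positive integers *fits*

- $\mathsf{inc}\,\ell$ if $F=\ell R$;
- $\mathsf{dec}\,\ell$ if $R=\ell F$;
- $\mathsf{zero}\,\ell$ if $R=F$ and $\ell\nmid R$.

A *$p$-execution* is a path $\iota_1\cdots\iota_n$ of $\Pi$ to the accepting state, together with fitting pairs $(R_i,F_i)$, such that

$$p\mid F_{i-1}+R_i\quad(1\le i\le n),\qquad F_0=1 .$$

*The machine halts if and only if some $p$ admits no $p$-execution.* Write $\nu_\ell$ for the $\ell$-adic valuation.

Suppose the machine halts. Then the counters of all executions of $\Pi$ are bounded by some $K$. Take $p=30^{K+1}$. If $\nu_\ell(F_{i-1})\le K$, divisibility forces $\nu_\ell(R_i)=\nu_\ell(F_{i-1})$. By induction, the valuations of the $F_i$ in a $p$-execution are the counter values of a genuine execution. That execution would accept, which is impossible.

Suppose the machine does not halt, and let $p=5^mp'$ with $5\nmid p'$. The choice $R_i=(30p-1)F_{i-1}$ satisfies the divisibility condition and preserves all three valuations. Use it to simulate $m$ rounds, reaching $F$ with $\nu_5(F)=2m$.

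Now leave the loop with $R=kF$, where $k\equiv-1\pmod{6p'}$ and $k\equiv5\pmod{25}$. Then $p\mid F+R$ and $\nu_5(R)=2m+1$. Continue with the original choice through $2m+1$ decrements and the zero test. This gives a $p$-execution.

*The automaton.* Number the edges of $\Pi$ from 1 to $N-1$. The automaton acts at integer times only. It waits until time 1, follows a path of $\Pi$ to the accepting state, and stops.

For each edge $\iota$ of the path, it draws a *tooth*. The energy rises from zero by $\alpha N$ per time unit, for some number $R\ge1$ of units. It then falls by $\beta N$ per time unit, for $F$ units, and the guard $\eta=0$ ends the tooth. We take

$$(\alpha,\beta)=(\ell,1)\text{ for }\mathsf{inc}\,\ell,\qquad(1,\ell)\text{ for }\mathsf{dec}\,\ell,\qquad(1,1)\text{ for }\mathsf{zero}\,\ell .$$

In the last case, the locations also check that $\ell\nmid R$. The possible pairs $(R,F)$ are exactly those that fit $\iota$. The $i$-th top occurs at time $\sum_{j\le i}(F_{j-1}+R_j)$.

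A tooth may be *marked*: the number of $\iota$ is added to the energy at the top, and removed one time unit later. A private branch allows any set of marks. A public branch allows any set that omits at least one tooth. Every public observation is also private, so weak and full opacity coincide.

Suppose there is no $p$-execution. Then every fully marked run has a top at a time not divisible by $p$. Omitting that mark gives a public run with the same $p$-observation. Hence $p$ is safe.

Suppose there is a $p$-execution, and let $\rho$ be the corresponding fully marked private run. All its tops are read. A reading not divisible by $N$ can only come from a marked top, and it determines $\iota$, $R$ and $F$. Any run with the same $p$-observation therefore contains all the marked teeth of $\rho$, on the same time intervals. These intervals cover $[1,\mathit{dur}(\rho)]$, and the last tooth ends the run. So the run has no unmarked tooth and is not public. Hence $p$ is not safe.

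Thus a safe period exists exactly when the machine halts. ∎

## 6 Safe tolerances

### 6.1 Discrete positive METAs

The next proof uses the weighted cheat-detection technique of, for example, [ABHT20]. The additional step is to convey the input word through inaccurate readings.

**Theorem 3.** The weak and full safe-tolerance problems are undecidable for one-clock discrete positive METAs:

1. with two energies;
2. with three energies, even if they are updated only once per time unit.

*Proof.* Fix a two-counter machine, and write $(\Delta_x(\iota),\Delta_y(\iota))$ for the effect of instruction $\iota$. An *attempt* is a word

$$a^{x_0}b^{y_0}\,\iota_1\,a^{x_1}b^{y_1}\cdots\iota_n\,a^{x_n}b^{y_n}\,\#,\qquad n\ge1,\quad x_0=y_0=0 .$$

We require the instructions to follow the control graph, and each instruction to be enabled at the preceding values. Attempts form a regular language. An attempt is *honest* if every instruction has its correct effect.

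A *scoring* gives weights to the letters of an attempt in one of two ways. Unmentioned letters get weight 0, and any weight $+1$ may be replaced by 0.

- **Check.** Choose $i$, a counter (say $x$), and $\epsilon=\pm1$. Each $a$ of block $i-1$ gets $-\epsilon$, each $a$ of block $i$ gets $\epsilon$, and $\#$ gets $-\epsilon\Delta_x(\iota_i)-1$.
- **Audit.** Each letter of block $n-1$ gets $-1$, each letter of block $n$ gets $+1$, and $\#$ gets $-\Delta_x(\iota_n)-\Delta_y(\iota_n)$.

All weights lie in $[-2,1]$. A finite automaton can guess a sequence of attempts together with a scoring of each.

*(a) If the sum of the counters is bounded by $K$, every attempt has a scoring of total 0 whose partial sums lie in $[-K-2,K+2]$.*

For an honest attempt, use the audit. Otherwise, check the first incorrect step, with the sign for which $\epsilon(x_i-x_{i-1}-\Delta_x(\iota_i))\ge1$. The total is then non-negative, and we drop positive weights until it is 0. In both cases, the negative weights sum to at least $-K-2$.

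*(b) If the counters are unbounded, then for every $B$ there is a sequence $u$ of attempts such that, under every scoring, two partial sums differ by more than $2B$.*

Take $2B+1$ copies of an honest attempt with $x_{n-1}+y_{n-1}>2B$. An audit produces a drop of more than $2B$. Without audits, each copy has total at most $-1$.

In both reductions, runs spell sequences of attempts. For each letter, a private run adds 2 to $\eta_2$. A public run adds 2 plus the weight of the letter in a guessed scoring. We also add a private copy of the public part, so that weak and full opacity coincide. Number the letters $1,\dots,m$.

*Two energies.* A letter occupies a frame of $m$ time units. For letter $j$, a self-loop increments $\eta_1$ any number of times at the $j$-th instant of the frame. The energy $\eta_2$ is updated at the last instant.

In case (a), tolerance $K+2$ is safe. In case (b), let a private run spell $u$, with $2B+1$ increments in every frame. A public run within distance $B$ must increase $\eta_1$ at the same instants, so it also spells $u$. At the ends of frames, the differences in $\eta_2$ are the partial sums of its scoring. This contradicts (b).

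*Three energies.* Letter $j$ now consists of two phases of arbitrary positive integer lengths. During the first, $\eta_1$ gains $j$ per time unit; during the second, it is constant. The energy $\eta_3$ gains 1 at the end of each phase, and $\eta_2$ is updated at the end of the letter. Case (a) is unchanged.

In case (b), let a private run spell $u^{2B+3}$ with very long phases, and suppose a public run is within distance $B$. By the last reading of $\eta_3$, the public run has at most $B$ more phases. If the private phases are long enough, each of them overlaps some public phase for more than $2B+3$ time units. These two phases must have the same slope in $\eta_1$.

Consecutive private phases have different slopes. They are therefore matched, in order, with distinct public phases, and at most $B$ public phases remain unmatched. So some inner copy of $u$, together with the phase on either side of it, is matched with consecutive public phases. There the public run spells $u$, just after a $\#$. In the overlaps, the differences in $\eta_2$ equal a constant plus the partial sums of a scoring of $u$. This contradicts (b).

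In both constructions, a safe tolerance exists exactly when the machine is bounded. ∎

### 6.2 Discrete guarded ETAs

The reduction above keeps a score in one energy and spells a word with another. With a single energy, the large changes needed to convey information also allow a public run to correct its error.

**Theorem 4.** The weak and full safe-tolerance problems are decidable for discrete guarded ETAs. When a safe tolerance exists, the least one is computable.

Fix tidy systems $\mathcal P$ and $\mathcal U$ for period 1. A path is *$m$-flat* if it has the form $\pi_1^{k_1}\cdots\pi_l^{k_l}$, where $l\le m$ and each $\pi_i$ is a non-empty path with at most $m$ edges.

For an accepting computation of $\mathcal P$, consider the least distance from its readings to those of an accepting computation of $\mathcal U$. Let $\beta$ be the supremum of this quantity over all accepting computations of $\mathcal P$. Let $\beta_m$ be its supremum over the $m$-flat ones.

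**Lemma 3.** Given $m$, it is decidable whether $\beta_m$ is finite.

**Lemma 4.** If $\beta_m$ is finite for every $m$, then $\beta$ is finite.

Both lemmas are proved in the appendix. Lemma 4 is the heart of the argument, since it assumes no uniform bound on the $\beta_m$.

Its proof cuts a private computation into pieces of bounded flatness. Each piece is replaced by a hardest piece of its kind, in the spirit of pumping arguments for bounded repair of regular languages [BPR13]. A public match for the resulting computation yields uniformly good matches for the original pieces. These matches do not quite join up. We close the gaps where the private computation bends or jumps, far above the guards.

*Proof of Theorem 4.* Run two searches in parallel. The first tests $B=0,1,2,\dots$ for safety, using Proposition 1. The second tests $m=1,2,\dots$ for $\beta_m=\infty$, using Lemma 3. If $\beta$ is finite, only the first succeeds, and it returns $\beta$. If $\beta$ is infinite, only the second can succeed, and it does by Lemma 4. ∎

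## 7 Conclusion

Slowing a meter down and making it inaccurate lead to different frontiers. Among the four classes below, the period problem is decidable exactly for the positive ones. The tolerance problem is decidable exactly for those with one energy.

| Discrete guarded class | Given $(p,B)$ | Some safe period | Some safe tolerance |
|---|---|---|---|
| Positive ETAs | decidable (Thm 1) | decidable (Thm 1) | decidable (Thm 4) |
| Positive METAs | decidable (Thm 1) | decidable (Thm 1) | undecidable (Thm 3) |
| ETAs | decidable (Prop. 1) | undecidable (Thm 2) | decidable (Thm 4) |
| METAs | undecidable [AB25] | undecidable (Thm 2) | undecidable (Thm 3) |

*Table 1: Weak and full opacity against a periodic meter.*

Our proof of Theorem 4 gives no complexity bound. We also leave open the period problem for ETAs without energy guards, and the tolerance problem for two positive energies with boundedly many updates per time unit. Continuous energy rates are not covered.

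## Appendix A Proofs of Section 6.2

### A.1 Geometry of tidy systems

Both systems have threshold $c$. All bounds below may depend on $\mathcal P$ and $\mathcal U$.

The *duration* of a path is its number of ticks, and its *weight* is its net counter change. Its *vector* is $\mathrm{vec}=(\mathrm{dur},\mathrm{wt})$. The *slope* of a non-empty path is $\mathrm{wt}/\mathrm{dur}$, or $\infty$ if its duration is 0.

A path is *free* if all its guards are "$\ge c$". Write $\mathrm{low}(\pi)$ for the least height of a computation $\pi$. If $\mathrm{low}(\pi)\ge c$, then $\pi$ is free. It can then be translated vertically, provided that its heights remain at least $c$.

Each position of a computation has a time $t$, the number of preceding ticks, and a height $h$. For $s\in\mathbb Q$, the *$s$-width* of the computation is the maximum minus the minimum of $h-st$ over its positions. Its $\infty$-width is 0 if its duration is 0, and infinite otherwise.

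The *distance* between two computations of equal duration is the largest difference of their heights at the start, at the ticks, and at the end. Different durations give infinite distance. We use three facts. The first two follow from coupling, and the third from the definition of width.

- **(D1)** If $\sigma$ is within $B$ of $\pi_1\cdots\pi_n$, then $\sigma=\sigma_1\cdots\sigma_n$ with each $\sigma_i$ within $B$ of $\pi_i$.
- **(D2)** If $\sigma$ is within $B$ of $\pi$, their least heights differ by at most $B$. For $s\in\mathbb Q$, their $s$-widths differ by at most $2B$.
- **(D3)** Suppose two computations have equal durations, starting heights within $B$, and $s$-widths at most $W$ for some $s\in\mathbb Q$. Then their distance is at most $B+2W$.

A *replacement* for a computation $\pi$ is a computation with the same first configuration, last configuration and duration. When $\mathrm{low}(\pi)\ge c$, we also require its least height to be at least $\mathrm{low}(\pi)$.

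To meet this last requirement, it suffices to produce free computations from free ones. Indeed, we can translate $\pi$ down to least height $c$, transform it, and translate the result back.

**Lemma 5 (flattening).** For each tidy system there is $r_0\geq 1$ such that every computation has an $r_0$-flat replacement of the same length.

*Proof.* Apply [GMM12] to each of the finitely many languages $K_{qq'}$, and erase $a$ and $b$. The Parikh image fixes both end heights and the multiset of edges. It therefore also fixes duration, length and freeness. ∎

**Lemma 6 (straightening).** For each tidy system and each $s\in\mathbb Q\cup\{\infty\}$, one can compute a finite set $D_s$ of cycles of slope $s$ with the following property. Every computation of $s$-width at most $W$ has a replacement $w\,d^j\,w'$, where $d\in D_s$ or $d$ is empty, and where $|w|,|w'|$ are bounded in terms of $s$ and $W$.

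*Proof.* For each state lying on a free cycle of slope $s$, put one such cycle, based at that state, in $D_s$. There are two refinements.

- For $s=\infty$, choose one cycle of each available sign.
- For $s=0$, choose a cycle executable from the least possible height. In addition, for each configuration of height below $c$, include a computation of positive duration that returns to it, if there is one.

These choices are effective by Presburger definability. Let $e$ be a common multiple of the non-zero entries of the chosen vectors.

First let $s$ be finite. Put $\ell(t)=h_0+st$, where $h_0$ is the starting height. All positions lie within $W$ of $\ell$, and there are at most $W$ edges between consecutive ticks. Let $W'$ be $W$ plus the largest $s$-width of a cycle in $D_s$.

If $s=0$, let $\mu$ be the whole computation. Otherwise, let $\mu$ be the factor on which $\ell(t)\ge c+W'$. Since $\ell(t)\ge-W$ throughout, the part outside $\mu$ has bounded length.

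The *signature* of a position is its state, together with $h-\ell(t)$ and $t\bmod e$. The number of signatures is bounded. If none repeats in $\mu$, take $j=0$.

Otherwise, two equal signatures enclose a cycle of slope $s$; its duration is positive by tidiness. Hence some $d\in D_s$ is based at a position $z$ of $\mu$. For $s=0$, we can choose $d$ executable at $z$. Indeed, either the enclosed cycle is free, and minimality of the chosen height applies, or it visits a height below $c$.

Shorten the parts of $\mu$ before and after $z$, by cutting between equal signatures, until both have bounded length. The removed duration is a multiple of $e$. Restore it with copies of $d$ at $z$.

Retained positions keep their value of $h-\ell(t)$. For $s=0$, they keep their heights, so all guards hold. For $s\ne0$, the new factor is free and stays within $W'$ of $\ell$ over the same time interval, so its heights are at least $c$. In both cases, a free computation gives a free result.

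For $s=\infty$, the computation is monotone. Let $\mu$ be its part at heights at least $c$, and use the signature (state, $h\bmod e$). Proceed in the same way, restoring weight instead of duration. ∎

### A.2 Proof of Lemma 3

There are finitely many schemes $\pi_1^{k_1}\cdots\pi_l^{k_l}$ for $m$-flat paths, with all $k_i\geq1$. Fix one, and let $s_i$ be the slope of $\pi_i$. The set of exponent vectors $k$ that give accepting private computations is Presburger-definable. The durations and end heights of the factors are linear in $k$.

Let $\Phi(k,b)$ say that $\mathcal U$ has an accepting computation $\sigma_1\cdots\sigma_l$ such that, for every $i$:

- $\sigma_i=w_id_i^{j_i}w_i'$, where $|w_i|,|w_i'|\le b$, and $d_i$ is empty or belongs to the set $D_{s_i}$ of $\mathcal U$;
- $\sigma_i$ has the same duration as $\pi_i^{k_i}$, and their end heights differ by at most $b$.

This is a Presburger formula in $(k,b)$.

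If $\Phi(k,b)$ holds, the two computations are at a distance bounded in terms of $b$ and $m$. For finite $s_i$ this is (D3). For $s_i=\infty$, only the end heights matter.

Conversely, suppose the private computation is within $B$ of an accepting public one. By (D1), (D2) and Lemma 6, $\Phi(k,b)$ holds for some $b$ bounded in terms of $B$ and $m$.

Hence $\beta_m$ is finite exactly when, for each scheme, some $b$ satisfies $\Phi(k,b)$ for all accepting $k$. This is a Presburger sentence. ∎

### A.3 Proof of Lemma 4

Assume that every $\beta_m$ is finite. We choose constants in the order $r,M,C,B_0,H,L$. None of them depends on the private computation to be matched, and none needs to be computable.

Let $r_0$ be the constant of Lemma 5 for $\mathcal P$, and put

$$S=\{a/b: a,b\in\mathbb Z,\ |a|\le r_0,\ 1\le b\le r_0\}.$$

Choose $r\ge(2|S|+5)(2r_0+1)$, also bounding the lengths of the cycles in the sets $D_s$ of $\mathcal P$ for $s\in S$. A non-empty private path is *short* if it has at most $r$ edges.

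#### Step 1: following a power

Let $M_0$ be a common multiple of the non-zero entries of the vectors in the sets $D_s$ of $\mathcal U$, where $s$ ranges over the slopes of short paths. Put $M=M_0\,(2r^2)!$.

Lemma 6 and (D2) give the following statement, after grouping copies of the cycle.

> **(P)** For every $B$ there is $f(B)$ with this property. Suppose $\gamma$ is short, $k\ge f(B)$, and a public computation $\sigma$ with $\mathrm{low}(\sigma)\ge c$ is within $B$ of a computation $\gamma^k$. Then some free path $wd^jw'$ has the same end states and vector as $\sigma$. Here $|w|,|w'|\le f(B)$, the cycle $d$ comes from a fixed finite set, and $\mathrm{vec}(d)=M_0\,\mathrm{vec}(\gamma)$.

For fixed $B$, the exponent $j$ tends to infinity with $k$.

The *class* of a public configuration $(q,h)$ is the configuration itself if $h<c$, and $(q,h\bmod M)$ otherwise. Private classes are defined in the same way, with modulus $M^3$.

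For a private computation $\pi$ and public classes $\kappa,\kappa'$, let $g_{\kappa\kappa'}(\pi)$ be the least distance from $\pi$ to a public computation leading from class $\kappa$ to class $\kappa'$. It is $\infty$ if there is none.

> **(R)** There is $C\ge c$ with this property. Let $\pi=\gamma^k$ be a computation, with $\gamma$ short, $k\ge C$ and $\mathrm{low}(\pi)\ge C$. Let $k'\ge f(B)$ and $k'\equiv k\pmod{M^2}$. Suppose a public computation $\sigma$ from $\kappa$ to $\kappa'$, with $\mathrm{low}(\sigma)\ge c$, is within $B$ of a computation $\gamma^{k'}$. Then $g_{\kappa\kappa'}(\pi)\le C$.

To prove (R), take $wd^jw'$ from (P). Cut out of $w$ and $w'$ cycles whose vectors vanish modulo $M^2$. This leaves paths $w_1,w_1'$ of lengths bounded independently of $B$. We choose a new exponent $j'\equiv j\pmod M$ as follows.

- If $\mathrm{dur}(\gamma)>0$, solve
$$j'\,\mathrm{dur}(d)=k\,\mathrm{dur}(\gamma)-\mathrm{dur}(w_1w_1').$$
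The right side is congruent to $j\,\mathrm{dur}(d)$ modulo $M^2$, and $\mathrm{dur}(d)$ divides $M$. So $j'$ is an integer congruent to $j$ modulo $M$.
- If $\mathrm{dur}(\gamma)=0$, choose $j'\equiv j\pmod M$ with $|j'M_0-k|\le MM_0$.

For large $C$, we have $j'\ge0$. The path $w_1d^{j'}w_1'$ has the duration of $\pi$, and its weight is congruent to that of $\sigma$ modulo $M$.

Start this path in class $\kappa$, within $M$ of the first height of $\pi$. Its distance from $\pi$ is then bounded independently of $B$, $k$ and $C$. For large $C$, it stays at heights at least $c$, so it is a computation, and it ends in class $\kappa'$. This proves (R).

#### Step 2: hardest pieces

The *measures* of a private computation are its first height, its last height, its least height, and the values $g_{\kappa\kappa'}$. There are finitely many measures.

Fix a pair of private end classes and a non-empty set $I$ of measures. Over all $(r+2)$-flat computations with those end classes, take the supremum of the smallest measure in $I$. This defines finitely many suprema. Let $B_0\ge C$ bound all the finite ones. Then:

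> **(★)** For every $(r+2)$-flat private computation $\pi$ and every $B$, there is an $(r+2)$-flat computation $\pi^\star$ with the same end classes, such that every measure exceeding $B_0$ on $\pi$ exceeds $B$ on $\pi^\star$.

Let $H>5B_0+c$ be large enough for Step 5, where the requirement depends only on the constants already chosen. Put $L=(r+2)^3H$.

#### Step 3: cutting a private computation

Call a computation *bent* if its least height is at least $L$ and its $s$-width exceeds $L$ for every $s\in S$.

Take any accepting private computation. Repeatedly cut off the shortest prefix that has a bent factor. This produces *blocks*. Every block but the last ends with a bent factor, which we call its *window*. The last block has no bent factor, and may be empty.

A computation with no bent factor splits into at most three parts, each of $s$-width at most $3L$ for some $s\in S$. To see this, take its maximal prefix and maximal suffix at heights at least $L$. Each has $s$-width at most $L$ for some $s\in S$. Any other maximal factor at heights at least $L$ begins and ends at height $L$, and also has $s$-width at most $L$ for some $s$. Its duration $\tau$ then satisfies $|s|\tau\le L$, so its heights are at most $3L$. The middle part therefore has $0$-width at most $3L$.

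Apply this to the last block, and to every other block deprived of its last edge. Mark the following positions of a block:

- the boundaries between the three parts;
- the start of the last edge, and the start of the window;
- for each $s\in S$, two positions of the window witnessing that its $s$-width exceeds $L$.

The marks define at most $2|S|+5$ segments, each of $s$-width at most $3L$ for some $s\in S$. Replace each segment by $wd^jw'$ using Lemma 6, and flatten $w$ and $w'$ using Lemma 5. By (D3), this moves the computation by a distance bounded in terms of $L$.

Call the result $\rho$. It suffices to match $\rho$ within a uniform bound. It has the following properties.

1. Each block is $r$-flat.
2. Each window is still bent, because the marked positions are retained.
3. Each window has $s$-width bounded in terms of $L$, for some $s\in S$. Indeed, the original window without its last edge was not bent.
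4. Each window contains either a power $\gamma^H$ of slope $\infty$, or two disjoint powers $\gamma^H,\gamma'^H$ of distinct finite slopes, with $\gamma,\gamma'$ short.

For property 4, note that a window is a product of at most $r$ powers of short paths with slopes in $S\cup\{\infty\}$. If property 4 failed, all powers with exponent at least $H$ would share a slope $s\in S$ (take $s=0$ if there are none). The $s$-width of the window would then be at most $r^3H<L$, contradicting property 2.

We now cut the blocks into *pieces*. A block of least height at least $H$ is a single *high piece*.

Any other block visits a height below $H$. Unless it is the first block, it starts at height at least $L$. Its prefix up to the first visit to height $H$ is a product of at most $r+2$ powers of short paths, and loses at least $L-H\ge(r+2)rH$. This prefix therefore contains a power $\gamma^H$ of negative weight, which we call a *down-ramp*.

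Symmetrically, unless the block is the last one, it contains an *up-ramp* $\gamma^H$ of positive weight, after its last position below $H$ and before its window. Cut the block into

$$\text{high piece},\quad\text{down-ramp},\quad\text{valley},\quad\text{up-ramp},\quad\text{high piece}.$$

Omit the first two pieces in the first block, and the last two in the last block. All pieces are $(r+2)$-flat. Every piece other than a valley has least height at least $H$. Each window lies in the last piece of its block.

#### Step 4: matching the pieces

Write $\rho=\pi_1\cdots\pi_n$ for the decomposition into pieces, and put $B=\beta_{n(r+2)}$. Replace every valley and high piece by the computation given by (★) for the bound $B+c+r$.

The new high pieces have least height above $B+c+r$. So do the ends of the new valleys that are adjacent to ramps.

We join these pieces into one computation. Keep the valleys in place. After a valley, increase the exponent of the up-ramp by a very large multiple of $M^3$. Translate the following high pieces upwards so that they join. Since end classes are preserved, these translations are by multiples of $M^3$.

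If another valley follows, the height still to be lost differs from the original drop of its down-ramp by a very large multiple of $M^3$. The weight of that ramp's cycle divides $M$. So we can reach the valley exactly, by increasing the ramp's exponent by a very large multiple of $M^2$.

All new ramp exponents can thus be made at least $f(B)$, and are congruent to $H$ modulo $M^2$. All new ramps stay above height $B+c$.

The result is an accepting $n(r+2)$-flat private computation. Some accepting public computation is therefore within $B$ of it. Split this public computation by (D1), and let $\kappa_0,\dots,\kappa_n$ be its classes at the cuts. We claim that

$$g_{\kappa_{i-1}\kappa_i}(\pi_i)\le B_0\qquad(1\le i\le n).$$

- For a valley, the corresponding measure of $\pi_i^\star$ is at most $B$, so (★) gives the claim.
- For a high piece, first undo the translation on both the private and the public factor. The public factor stays above $c$ and keeps its end classes. Then (★) applies again.
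- For a ramp, the claim is (R).

Choose public computations $\sigma_i$ witnessing these inequalities. The first starts in the initial configuration, which is alone in its class. The last ends in a final state. At each cut, the two adjacent public computations have the same state, and their heights differ by a multiple of $M$ of absolute value at most $2B_0$.

#### Step 5: closing the gaps

Within each block that has a valley, keep the match of the valley in place. Translate the other matches, by at most $4B_0$, so that they join. Each block now has a public match at distance at most $5B_0$.

Between consecutive blocks, there remains a height gap $\Delta$ with $M\mid\Delta$ and $|\Delta|\le10B_0$. We close it inside the window of the earlier block, using property 4.

Suppose first that the window contains powers of $\gamma$ and $\gamma'$ with distinct finite slopes. Write their vectors as $(\tau,u)$ and $(\tau',u')$, and put $J=\tau u'-\tau'u$. Then $0<|J|\le2r^2$, so

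$$\alpha=-\frac{\tau'\Delta}{M_0J},\qquad\alpha'=\frac{\tau\Delta}{M_0J}$$

are integers. They have absolute value at most $10rB_0$, and satisfy

$$\alpha M_0\,\mathrm{vec}(\gamma)+\alpha'M_0\,\mathrm{vec}(\gamma')=(0,\Delta).$$

Choose $k_0$, depending only on the constants up to $B_0$, such that (P) for distance $5B_0$ and exponent $k_0$ yields $j\ge10rB_0$. We require $H\ge k_0$.

Apply (P) to the public factors that match $\gamma^{k_0}$ and $\gamma'^{k_0}$ in the window. Substitute the resulting paths, with their exponents changed by $\alpha$ and $\alpha'$ respectively.

If the window instead contains a power of slope $\infty$, with $\mathrm{vec}(\gamma)=(0,u)$, do the same with this single power and $\alpha=\Delta/(M_0u)$.

In both cases, the match of the window keeps its end states and duration, and its weight changes by exactly $\Delta$. The removed and inserted factors have lengths bounded independently of $H$. The rest of the match is therefore shifted by amounts bounded independently of $H$. For $H$ large enough, all its heights remain at least $c$, so it is still a computation.

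By property 3 and (D2), the old match of the window had $s$-width bounded in terms of $L$, for some $s\in S$. The new match consists of at most three factors of the old one and at most two paths of bounded length. Its $s$-width is therefore bounded as well. By (D3), so is its distance from the window.

After these repairs, the matches of all the blocks concatenate into an accepting public computation. Its distance from $\rho$ is bounded by a constant that depends only on $\mathcal P$ and $\mathcal U$. Hence $\beta$ is finite. ∎
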